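\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Fco}{F_{\mathrm{co}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}
\newcommand{\para}[1]{\vspace{.5em}\noindent\textbf{#1}~}

\begin{document}

\title{An Order Barrier for Stencil-Wise Functional Liftings with Laplacian Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Order Barrier for Stencil-Wise Functional Liftings}
\institute{}
\maketitle

\begin{abstract}
Vogt and Lellmann derived a convex lifting of Laplacian regularization and connected it to the standard finite-difference stencil. We determine for which other stencils such a lifting is useful. We consider periodic grids of width $h$, Lipschitz data terms, a compact convex range, and liftings that keep one probability measure per pixel and convexify each stencil term separately. If the stencil approximates the Laplacian with accuracy higher than two, then, for any convex regularizer, the best such lifting improves on the convex envelope of the data term by only $O(h^{1/2})$. For arbitrary systems of stencils and one-homogeneous regularizers, the largest possible improvement is of exact order $1$ or $h^{r/(r+1)}$. A sign condition decides between the two cases, and the integer $r$ is determined by the vanishing subsums of the coefficients. For central differences in dimension at least two, convexifying blocks of a fixed size removes the collapse for the orders of accuracy $6,10,14,\dots$, but no fixed size does so for the orders $4,8,12,\dots$.

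\keywords{functional lifting \and convex relaxation \and curvature regularization \and finite differences \and joint mixability.}
\end{abstract}

\section{Introduction}

Let $\Omega_h=(h\Z/\Z)^d$, $1/h\in\mathbb N$, be a periodic grid, and let $\Gamma\subset\R^s$ be compact and convex with $0$ in its interior. We study convex relaxations of the energy
\begin{equation}\label{eq:F}
 F(u)=h^d\sum_{x\in\Omega_h}\big[\rho(x,u_x)+\eta(u_{x+hS})\big],
 \qquad u\colon\Omega_h\to\Gamma .
\end{equation}
Here $S\subset\Z^d$ is a finite window, $u_{x+hS}:=(u_{x+hj})_{j\in S}$, the regularizer $\eta$ is convex, and the data term $\rho$ is Lipschitz but need not be convex. The main examples are the absolute and the squared Laplacian,
\begin{equation}\label{eq:examples}\textstyle
 \eta(t)=\big|h^{-2}\sum_j a_jt_j\big|
 \quad\text{and}\quad
 \eta(t)=\big|h^{-2}\sum_j a_jt_j\big|^2,
\end{equation}
where $a\in\R^S$ is a stencil for $\Delta$.

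The cheapest relaxation replaces $\rho(x,\cdot)$ by its convex envelope $\rho^{**}(x,\cdot)$ on $\Gamma$. We denote the resulting energy by $\Fco$. A \emph{lifting} instead replaces each value $u_x$ by a probability measure $\mu_x$ on $\Gamma$. If the terms of \eqref{eq:F} are lifted one at a time, the best choice is
\begin{equation}\label{eq:lift}
 \FF(\mu)=h^d\sum_x\Big[\int\rho(x,\cdot)\,d\mu_x+\eta^\sharp(\mu_{x+hS})\Big],
 \quad
 \eta^\sharp\big((\mu_j)_j\big)=\min_\pi\int\eta\,d\pi,
\end{equation}
where $\pi$ ranges over the measures on $\Gamma^S$ with marginals $\mu_j$. Indeed, by Jensen's inequality, $\eta^\sharp$ dominates every convex, weakly lower semicontinuous function that is bounded by $\eta$ on tuples of Dirac measures.

Writing $\bar\mu_x$ for the barycenter, we have $\Fco(\bar\mu)\le\FF(\mu)$ and $\FF(\delta_u)=F(u)$. Hence $\min\Fco\le\min\FF\le\min F$. The much larger size of the lifted problem is only justified by the \emph{gain}
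\[
 G_h(\rho,\eta):=\min\FF-\min\Fco .
\]
We say that the lifting \emph{collapses} if the gain tends to zero with $h$ for every data term.

\para{Liftings with Laplacian regularization}
Scalar first-order problems have an exact lifting \cite{pock}. Loewenhauser and Lellmann \cite{ll} lifted the discretized absolute Laplacian. Vogt and Lellmann \cite{vl} gave a continuous formulation for vectorial data and convex functions of the Laplacian. For stencils of the form $\sum_l(u_l-u_0)$, they showed that the test functions of the discretization-first approach are the concave $1$-Lipschitz ones \cite[Prop.~2]{vl}. Since these liftings bound each stencil term from below, their minima are at most $\min\FF$. The same holds after a sublabel-accurate discretization of $\Gamma$ \cite{laude,vl}, which restricts the test functions.

\para{Optimality of liftings}
In the continuous setting, agreement with the original energy on graphs is proved in \cite{vhbl} for the gradient, the Laplacian and the Hessian; see \cite{bsl} for recent first-order results. Lavenant \cite{lav} identified the largest convex subadditive lifting of first-order functionals. These results do not involve a stencil. On a grid, \eqref{eq:lift} is the local marginal polytope relaxation, studied for continuous labels and pairwise terms in \cite{bau}. For finite label sets, its exactness is characterized in \cite{ktz}. Our question concerns the opposite extreme, in which it is asymptotically no better than $\Fco$.

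\para{Joint mixability}
Distributions are called jointly mixable if they can be coupled so that their sum is constant \cite{ww}. Our upper bounds rest on a result of this kind for several linear constraints and arbitrary marginals, to which a multiple of a fixed measure is added. We borrow the rotationally invariant couplings known for elliptical distributions \cite{ww} and the duality between correlation matrices and diagonal quadratic forms \cite{scpw}. The dual statement, Proposition~\ref{prop:rigid}, is a one-sided relative of Hyers' stability theorem \cite{hyers}.

\para{Contribution}
In Section~\ref{sec:theory}, we decide for every system of stencils whether the lifting collapses uniformly in $\eta$, and we find the exact worst-case rate for positively homogeneous regularizers (Theorem~\ref{thm:main}). Section~\ref{sec:laplace} treats the Laplacian. A single stencil avoids collapse only if, as in \cite{vl}, one coefficient has the opposite sign to all other nonzero ones. This excludes every stencil of accuracy higher than two. We then show that, for central differences of order $2p$ and $d\ge2$, convexifying blocks of terms avoids collapse if and only if $p$ is odd (Theorem~\ref{thm:blocks}).

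The upper bounds concern relaxations dominated by \eqref{eq:lift}. They do not cover relaxations whose terms share joint distributions of several pixels, or which first rewrite $F$ using summation by parts.

\section{A dichotomy for systems of stencils}\label{sec:theory}

\subsection{Discrete formulation}

A \emph{stencil} is a nonzero $a\in\R^S$ with $\sum_ja_j=0$. Its \emph{order} is the least degree of a polynomial $P$ with $\sum_ja_jP(j)\ne0$. It is \emph{monotone} if it has exactly one negative entry, whose index we call its center.

Fix a subspace $W\ne\{0\}$ of $\R^S$ spanned by stencils. Its orthogonal complement $V$ contains $\one=(1,\dots,1)$. We put
\[\textstyle
 V^s:=\{t\in(\R^s)^S:\ \sum_ja_jt_j=0\text{ for all }a\in W\}.
\]
A \emph{$W$-regularizer} is a convex function $\eta\colon(\R^s)^S\to[0,\infty)$ with $\eta(0)=0$ that is invariant under translations by $V^s$. It may depend on $h$ in any way. A data term $\rho\colon(\R/\Z)^d\times\Gamma\to\R$ is \emph{admissible} if it is $1$-Lipschitz in each of its two arguments. Other Lipschitz constants reduce to this case by scaling $F$.

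\begin{definition}
For $a\in W$, let $Q_a(v):=\sum_ja_jv_j^2$. The space $W$ is \emph{indefinite} if there is no stencil $a\in W$ with $Q_a\ge0$ on $V$.
\end{definition}

If $a\in W$ is monotone with center $i$, then $Q_a(v)=\sum_ja_j(v_j-v_i)^2\ge0$ on $V$. Thus an indefinite space contains no monotone stencil.

The rate depends on the span $V_0$ of $V\cap\{0,1\}^S$. Let $r$ be the least degree of a polynomial whose restriction to $S$ is not in $V_0$. Since $\one\in V_0\ne\R^S$, we have $1\le r<\infty$.

Throughout, $c,C>0$ depend only on $S$, $W$ and $\Gamma$, and $h$ is sufficiently small in terms of these.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Let $W$ be indefinite. For every admissible $\rho$ and every $W$-regularizer $\eta$,
\[
 G_h(\rho,\eta)\le C\cdot
 \begin{cases}
  h^{r/(r+1)}&\text{if $\eta$ is positively one-homogeneous},\\
  h^{1/2}&\text{if all stencils in $W$ have order at least two},\\
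  h^{1/3}&\text{in all cases}.
 \end{cases}
\]
\item[(b)] For every $W$ and every small $h$, there is an admissible $\rho_h$ such that $G_h(\rho_h,\eta)\ge ch^{r/(r+1)}$ for all $W$-regularizers $\eta\ge\dist(\cdot,V^s)-h$.
\item[(c)] Suppose that some stencil $a\in W$ of order $k$ has $Q_a\ge0$ on $V$. Then there is a smooth admissible $\rho$, independent of $h$, such that $\min\FF=\min F$ and $G_h(\rho,\eta)\ge c$ for all $W$-regularizers $\eta\ge h^{-k}\dist(\cdot,V^s)$.
\end{enumerate}
\end{theorem}

Comparison with a constant $u$ gives $G_h\le\operatorname{diam}\Gamma$. Therefore the supremum of $G_h$ over admissible $\rho$ and positively one-homogeneous $\eta$ is of exact order $h^{r/(r+1)}$ if $W$ is indefinite, and of exact order $1$ otherwise.

\subsection{Rigidity of the test functions}

The standard stencil admits all concave $1$-Lipschitz test functions. We show that for indefinite $W$, test functions that are nearly tight on constant windows have affine majorants that are nearly feasible. We begin with two facts from linear algebra.

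\begin{lemma}\label{lem:alg}
(i) If $W$ contains no monotone stencil with center $j$, there is $v\in V$ with $v_j=0$ and $v_k>0$ for all $k\ne j$.

(ii) If $W$ is indefinite and $m=\dim V$, there are unit vectors $e_j\in\R^m$ such that $y\mapsto(\langle e_j,y\rangle)_{j\in S}$ maps $\R^m$ onto $V$.
\end{lemma}

\begin{proof}
(i) Otherwise, by separation, some nonzero $(a_k)_{k\ne j}\ge0$ is orthogonal to $\{v\in V:v_j=0\}$. With $a_j:=-\sum_{k\ne j}a_k$, the vector $a$ is also orthogonal to $\one$, and hence to $V$. It is a monotone stencil in $W$.

(ii) The space of forms $\{Q_a|_V:a\in W\}$ meets the semidefinite cone only in $0$, so it is orthogonal to a positive definite matrix. In other words, $V$ has a basis $v^1,\dots,v^m$ with $\sum_iQ_a(v^i)=0$ for all $a\in W$. For $y_j:=(v^i_j)_i\in\R^m$, this says $(|y_j|^2)_j\in V$. Thus there is $y_*\in\R^m$ with $|y_j|^2=2\langle y_*,y_j\rangle$ for all $j$. The vectors $(y_j-y_*,1)\in\R^{m+1}$ then have equal length, and the matrix with these rows has range $V$. We normalize them and identify their span with $\R^m$.
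\qed
\end{proof}

For a tuple of functions $f=(f_j)_{j\in S}$, we write $\Sigma_f(t):=-\sum_jf_j(t_j)$.

\begin{proposition}\label{prop:rigid}
Let $W$ be indefinite. There are $\lambda\in(0,1)$ and $C$ with the following property, where $\omega$ is the uniform probability measure on $\lambda\Gamma$. Let $f_j\in C(\Gamma)$ satisfy $\Sigma_f\ge0$ on $V^s\cap\Gamma^S$, and put $\delta:=-\sum_j\int f_j\,d\omega\ge0$. Then there are affine functions $\ell_j$ with
\[
 \Sigma_\ell=0\ \text{ on }V^s,\qquad f_j\le\ell_j+C\delta\ \text{ on }\Gamma .
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:alg}(i), there are $\gamma\in(0,1]$ and $v^j\in V$ with $v^j_j=0$ and $\gamma\le v^j_k\le1$ for $k\ne j$. Set $U:=(1-\gamma/2)\inter\Gamma$ and $\lambda:=1-\gamma/4$.

Let $\xi^j$ be a random element of $\{\xi\in V^s:\xi_j=0\}$ with a smooth density, whose support is compact and so small that $\xi^j_k\in\frac\gamma2\inter\Gamma$ for all $k$. For $k\ne j$, the coordinate $\xi_k$ maps this space onto $\R^s$, because $v^j_k\ne0$. Hence $\xi^j_k$ has a smooth compactly supported density. For $\varepsilon\in(0,1]$, define the random point $T^{j,\varepsilon}(z)\in V^s$ by
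\[
 T^{j,\varepsilon}_k(z):=(1-\varepsilon v^j_k)z+\varepsilon\xi^j_k .
\]
Its $j$-th coordinate is $z$. By convexity, all other coordinates lie in $U$ if $z\in U$, and also if $\varepsilon=1$ and $z\in\Gamma$.

\emph{Step 1: $\Sigma_f$ is small near the diagonal.} Choose $r_0>0$ such that the $r_0$-neighborhood of $\overline U$ lies in $\lambda\Gamma$. With $e_k$ from Lemma~\ref{lem:alg}(ii) and $z\in\overline U$, let
\[
 O_z:=\{(z+\Xi e_k)_{k\in S}:\ \Xi\in\R^{s\times m},\ |\Xi|<r_0\},
\]
where $|\Xi|$ is the Frobenius norm. This is an open neighborhood of $(z,\dots,z)$ in $V^s$. Under the uniform distribution on $O_z$, all coordinates have the same law by rotational invariance, and this law is at most $C\omega$. As $-\sum_jf_j\ge0$ on $\Gamma$, we get $\int_{O_z}\Sigma_f\le C\delta$. A finite union $O$ of such sets covers the diagonal over $\overline U$, and
\begin{equation}\label{eq:slack}
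 \int_O\Sigma_f\le C\delta .
\end{equation}

\emph{Step 2: $f$ is nearly affine in $L^1(U)$.} Fix $\varepsilon$ so small that $T^{j,\varepsilon}(z)\in O$ for all $j$ and all $z\in U$. Define an operator on $L^1(U)^S$ by
\[\textstyle
 (\mathcal Ag)_j(z):=\sum_{k\ne j}\E\,g_k\big(T^{j,\varepsilon}_k(z)\big).
\]
It is an integral operator with a smooth kernel, and so it is compact. Therefore $I+\mathcal A$ has closed range, and its null space $\mathcal N$ is finite-dimensional and consists of smooth functions.

We have $(f+\mathcal Af)_j(z)=-\E\,\Sigma_f(T^{j,\varepsilon}(z))$, and $(z,\xi^j)\mapsto T^{j,\varepsilon}(z)$ is a linear isomorphism onto $V^s$. Thus \eqref{eq:slack} yields $\|f+\mathcal Af\|_{L^1}\le C\delta$, and there is $g\in\mathcal N$ with $\|f-g\|_{L^1}\le C\delta$.

The seminorm $[g]:=\int_{O\cap U^S}|\Sigma_g|$ is bounded by $C\|g\|_{L^1}$. Together with \eqref{eq:slack}, this gives $[g]\le C\delta$. Since $\mathcal N$ is finite-dimensional, we obtain $\ell\in\mathcal N$ with $[\ell]=0$ and $\|f-\ell\|_{L^1}\le C\delta$.

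For $z\in U$, $y\in\R^s$, $v\in V$ and small $\tau$, we now have $\sum_j\ell_j(z+\tau v_jy)=0$. The first derivative in $\tau$ shows that $(\partial_y\ell_j(z))_j\in W$ for all $z$, and so $a:=(\partial_y^2\ell_j(z))_j\in W$. The second derivative shows that $Q_a=0$ on $V$. As $W$ is indefinite, $a=0$. Hence the $\ell_j$ are affine, and their affine extensions satisfy $\Sigma_\ell=0$ on all of $V^s$.

\emph{Step 3: the pointwise bound.} Since $\Sigma_{f-\ell}\ge0$ on $V^s\cap\Gamma^S$, every $z\in\Gamma$ satisfies
\[
 (f_j-\ell_j)(z)\le-\sum_{k\ne j}\E\,(f_k-\ell_k)\big(T^{j,1}_k(z)\big)
 \le C\|f-\ell\|_{L^1(U)}\le C\delta .
\]
This is the claim.
\qed
\end{proof}

We call a tuple of measures \emph{free} if it consists of the marginals of a nonnegative measure on $V^s\cap\Gamma^S$. Every $W$-regularizer vanishes on this set. The free tuples form a convex cone that contains all constant tuples $(\nu,\dots,\nu)$ with $\nu\ge0$.

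\begin{proposition}\label{prop:mix}
Let $W$ be indefinite. There is a constant $K$ such that $(\beta_j+K\theta\omega)_j$ is free whenever the $\beta_j$ are nonnegative measures on $\Gamma$ of common mass $\theta$ with $(\int z\,d\beta_j)_j\in V^s$.
\end{proposition}

\begin{proof}
The free tuples of mass one form a weakly-$*$ compact set, so the cone is weakly-$*$ closed. If the given tuple is not free, separation provides $f_j\in C(\Gamma)$ with $\Sigma_f\ge0$ on $V^s\cap\Gamma^S$ and $\sum_j\int f_j\,d(\beta_j+K\theta\omega)>0$. Apply Proposition~\ref{prop:rigid}. The moment condition gives $\sum_j\int\ell_j\,d\beta_j=0$. The positive quantity is therefore at most $(|S|C-K)\theta\delta$, which is impossible for $K=|S|C$.
\qed
\end{proof}

\subsection{Upper bounds for the gain}

We prove Theorem~\ref{thm:main}(a). Starting from a minimizer of $\Fco$, we build measures that vary slowly in $x$ and couple them by Proposition~\ref{prop:mix}.

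\para{Smoothing on the grid}
Let $u$ minimize $\Fco$. Choose probability measures $\nu^0_x$ on $\Gamma$ with barycenter $u_x$ and $\int\rho(x,\cdot)\,d\nu^0_x=\rho^{**}(x,u_x)$. For large $R$, let $w$ be the probability vector on $\Z^d$ proportional to $\exp(-\sqrt{1+|y/R|^2})$, and put $\nu_x:=\sum_yw(y)\nu^0_{x-hy}$. Since $\sum_y|y|w(y)\le CR$, the Lipschitz condition and Jensen's inequality give
\begin{equation}\label{eq:smooth}
 h^d\sum_x\Big[\int\rho(x,\cdot)\,d\nu_x+\eta(\bar\nu_{x+hS})\Big]\le\min\Fco+CRh .
\end{equation}
We have $\nu_{x+hj}=\sum_yw(y+j)\nu^0_{x-hy}$, and the $k$-th derivatives of $w$ are bounded by $C_kR^{-k}w$. Taylor's formula therefore yields the inequalities of measures
\begin{equation}\label{eq:taylor}\textstyle
 |\nu_{x+hj}-\nu_x|\le CR^{-1}\nu_x,\qquad
 \big|\sum_jb_j\nu_{x+hj}\big|\le C|b|R^{-k}\nu_x
\end{equation}
for $j\in S$ and every stencil $b$ of order at least $k$.

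\para{Homogeneous regularizers}
Fix $x$ and a basis of $V_0$ consisting of indicator vectors $\one_J\in V$. Decomposing $(\nu_{x+hj}-\nu_x)_j$ along $V_0\oplus V_0^\perp$, we get
\[\textstyle
 \nu_{x+hj}=\nu_x+\sum_J\one_J(j)\,\sigma_J+\zeta_j
\]
with signed measures $\sigma_J,\zeta_j$ of total mass zero. All stencils in $V_0^\perp$ have order at least $r$. By \eqref{eq:taylor}, $|\sigma_J|\le CR^{-1}\nu_x$ and $|\zeta_j|\le\theta\nu_x$, where $\theta:=CR^{-r}$.

The tuple $(\sigma_J^-+\one_J(j)\sigma_J)_j$ equals $\sigma_J^+$ on $J$ and $\sigma_J^-$ off $J$. It is free, since these two measures have equal mass and every $t$ that is constant on $J$ and on $S\setminus J$ lies in $V^s$. Put $\beta_j:=\theta\nu_x+\zeta_j\ge0$. For large $R$, the tuple
\[\textstyle
 \alpha_j:=\nu_{x+hj}-\beta_j
 =\big[(1-\theta)\nu_x-\sum_J\sigma_J^-\big]+\sum_J\big(\sigma_J^-+\one_J(j)\sigma_J\big)
\]
is free. In particular, the moments $b_j:=\int z\,d\beta_j\in\theta\Gamma$ satisfy $b-\bar\nu_{x+hS}\in V^s$.

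Let $m:=2\theta/\lambda$, let $Y$ be uniform on $\frac\lambda2\Gamma$, and let $\pi$ be $m$ times the law of $(Y+b_j/m)_j$. Its marginals satisfy $\pi_j\le2^sm\omega$. By homogeneity,
\[
 \int\eta\,d\pi=m\,\eta(b/m)=\eta(\bar\nu_{x+hS}).
\]
The measures $\beta'_j:=\beta_j+2^sm\omega-\pi_j$ are nonnegative, have mass $\theta':=\theta+(2^s-1)m$, and have equal first moments. By Proposition~\ref{prop:mix}, $(\beta'_j+K\theta'\omega)_j$ is free. With $\kappa:=2^sm+K\theta'\le CR^{-r}$, which does not depend on $x$,
\[
 \nu_{x+hj}+\kappa\omega=\alpha_j+(\beta'_j+K\theta'\omega)+\pi_j .
\]
Thus $\mu_x:=(\nu_x+\kappa\omega)/(1+\kappa)$ satisfies $\eta^\sharp(\mu_{x+hS})\le\eta(\bar\nu_{x+hS})$. Passing from $\nu$ to $\mu$ changes the data term by at most $C\kappa$. By \eqref{eq:smooth}, $G_h\le C(Rh+R^{-r})$, and $R=h^{-1/(r+1)}$ gives the first bound.

\para{General regularizers}
Let $k\in\{1,2\}$ be such that all stencils in $W$ have order at least $k$. Fix a probability measure $\omega'$ with a smooth density that is compactly supported in $\inter\Gamma$ and positive on $\lambda\Gamma$. Put $\varepsilon:=R^{-k/2}$ and $\kappa:=C_1\varepsilon$, where $C_1$ is chosen below and $R$ is so large that $\kappa<1$. For independent $X_x\sim\nu_x$ and $Y\sim\omega'$, define
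\[
 \mu_x:=(1-\kappa)\operatorname{law}\big((1-\varepsilon)X_x+\varepsilon Y\big)+\kappa\omega' .
\]
This changes the data term by at most $C(\varepsilon+\kappa)$. Up to a constant vector, $\bar\mu$ equals $(1-\kappa)(1-\varepsilon)\bar\nu$, so $\eta(\bar\mu_{x+hS})\le\eta(\bar\nu_{x+hS})$. The support of $\mu_x$ has distance at least $c\varepsilon$ from $\partial\Gamma$, and the gradient of its density has $L^1$ norm at most $C/\varepsilon$.

Fix $x$ and let $\tau$ be the component of $\bar\mu_{x+hS}$ orthogonal to $V^s$. By \eqref{eq:taylor}, $|\tau|\le C\varepsilon^2$. Let $\mu'_j$ be the translate of $\mu_{x+hj}$ by $-\tau_j$. For large $R$, these are measures on $\Gamma$, their barycenters form an element of $V^s$, and
\[
 \mu'_j\ge c\kappa\omega,\qquad
 \|\mu'_j-\mu_x\|_{\mathrm{TV}}\le C\big(|\tau|/\varepsilon+R^{-1}\big)\le C\varepsilon ,
\]
with $c,C$ independent of $C_1$. Let $\mu':=\min_j\mu'_j$. The measures $\beta_j:=\mu'_j-\mu'$ satisfy the assumptions of Proposition~\ref{prop:mix} with $\theta\le C\varepsilon$. If $C_1$ is large enough, then $\mu'\ge K\theta\omega$, and the tuple
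\[
 \mu'_j=(\mu'-K\theta\omega)+(\beta_j+K\theta\omega)
\]
is free. Translating back, we obtain a coupling of $\mu_{x+hS}$ supported in $\tau+V^s$. Hence $\eta^\sharp(\mu_{x+hS})\le\eta(\tau)=\eta(\bar\mu_{x+hS})$.

By \eqref{eq:smooth}, $G_h\le C(Rh+R^{-k/2})$. The choice $R=h^{-2/(k+2)}$ gives $G_h\le Ch^{k/(k+2)}$, which completes the proof of (a).
\qed

\subsection{Lower bounds for the gain}

Let $b$ be a stencil of order $k$, and choose $q\in\Z^d$ with $\sum_jb_j\langle q,j\rangle^k\ne0$. For $M\in\mathbb N$, put $\phi_M(x):=\cos(2\pi M\langle q,x\rangle)$. If $Mh$ is small, the symbol of $b$ at frequency $Mq$ has modulus at least $c(Mh)^k$. Every $g\colon\Omega_h\to\R$ then satisfies
\begin{equation}\label{eq:fourier}
 \Big|\sum_x\phi_M(x)g_x\Big|\le C(Mh)^{-k}\sum_x\Big|\sum_jb_jg_{x+hj}\Big| .
\end{equation}
The grid means of $\phi_M$ and $\phi_M^2$ are $0$ and $1/2$, so that
\begin{equation}\label{eq:neg}\textstyle
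 h^d\sum_x\min\{\phi_M(x),0\}\le-1/4 .
\end{equation}
We also fix $z_0\ne0$ with $\pm z_0\in\Gamma$.

\begin{proof}[of Theorem~\ref{thm:main}(b)]
By the definition of $r$, there is a stencil $b\in V_0^\perp$ of order $r$. For disjoint $J,J'\subset S$, the relation $\vartheta\one_J-\one_{J'}\in V$ holds for at most one $\vartheta$, unless $\one_J,\one_{J'}\in V$. Choose $\vartheta\in(0,1)$ different from these finitely many values. Let $E:=\{-z_0,0,\vartheta z_0\}$, and let $\chi$ be a Lipschitz function with $\chi(0)=0$ and $\chi(-z_0)=\chi(\vartheta z_0)=1$.

If $t\in E^S\cap V^s$, then $(\chi(t_j))_j\in V_0$, so $\sum_jb_j\chi(t_j)=0$. Hence
\begin{equation}\label{eq:wells}\textstyle
 \big|\sum_jb_j\chi(t_j)\big|\le C\big(\dist(t,V^s)+\sum_j\dist(t_j,E)\big)
\end{equation}
holds on the finite set $E^S$. It extends to $\Gamma^S$ by moving each $t_j$ to a nearest point of $E$.

Take $M:=\lceil h^{-r/(r+1)}\rceil$ and
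\[
 \rho_h(x,z):=\tfrac12\dist(z,E)+c_0M^{-1}\phi_M(x)\chi(z),
\]
which is admissible for small $c_0>0$. Given $\mu$, put $g_x:=\int\chi\,d\mu_x$ and
\[
 H:=h+h^d\sum_x\Big[\eta^\sharp(\mu_{x+hS})+\tfrac12\int\dist(\cdot,E)\,d\mu_x\Big].
\]
Integrating \eqref{eq:wells} against optimal couplings gives $h^d\sum_x|\sum_jb_jg_{x+hj}|\le CH$. Since $M^{-1}(Mh)^{-r}\le1$, \eqref{eq:fourier} yields
\[
 \FF(\mu)\ge H-h-Cc_0H\ge-h
\]
for small $c_0$. On the other hand, $0$ lies between the other two points of $E$, so $\rho_h^{**}(x,0)\le c_0M^{-1}\min\{\phi_M(x),0\}$. By \eqref{eq:neg}, $G_h\ge c_0/(4M)-h\ge ch^{r/(r+1)}$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(c)]
The function $\sum_ja_j|t_j|^2$ is locally Lipschitz and nonnegative on $V^s$. On $\Gamma^S$, it is thus at least $-C\dist(t,V^s)\ge-Ch^k\eta(t)$. For $g_x:=\int|z|^2d\mu_x$, we get $\sum_ja_jg_{x+hj}\ge-Ch^k\eta^\sharp(\mu_{x+hS})$. The left-hand side sums to zero over $x$, and so
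\[\textstyle
 \sum_x\big|\sum_ja_jg_{x+hj}\big|\le2Ch^k\sum_x\eta^\sharp(\mu_{x+hS}).
\]
Use \eqref{eq:fourier} with $b=a$ and $M=1$. For $\rho(x,z):=c_0\phi_1(x)|z|^2$ and small $c_0$, it shows that $\FF\ge0=F(0)$. Finally, $\rho^{**}(x,0)\le c_0|z_0|^2\min\{\phi_1(x),0\}$, so \eqref{eq:neg} gives $\Fco(0)\le-c_0|z_0|^2/4$.
\qed
\end{proof}

\section{Results for Laplacian stencils}\label{sec:laplace}

\para{Single stencils}
We say that $a$ approximates the Laplacian with \emph{accuracy higher than two} if $\sum_ja_jP(j)=\Delta P(0)$ for all polynomials of degree at most four. That such stencils cannot be monotone is a classical fact of the same kind as Godunov's barrier \cite{god}; we include the short argument.

\begin{proposition}\label{prop:single}
The space $W=\R a$ is indefinite if and only if neither $a$ nor $-a$ is monotone. This holds if $a$ approximates the Laplacian with accuracy higher than two, and if $a$ has order at least three. In both cases, $G_h(\rho,\eta)\le Ch^{1/2}$ for all admissible $\rho$ and all $W$-regularizers $\eta$.
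\end{proposition}

\begin{proof}
Necessity was noted above. If $a$ has two negative entries, some nonzero $v\in V$ is supported on them, and $Q_a(v)<0$. The same applies to $-a$.

If $\pm a$ is monotone with center $i$, then $\pm\sum_ja_j|j-i|^2>0$. This excludes order at least three. For a Laplacian stencil, it leaves only the case that $a$ is monotone. Then $P(y):=(|y|^2-|i|^2)^2$ satisfies $\sum_ja_jP(j)\ge0$, with strict inequality if $i=0$, whereas $\Delta P(0)=-4d|i|^2$. The bound on $G_h$ is Theorem~\ref{thm:main}(a).
\qed
\end{proof}

The fourth-order Laplacian applies $\frac1{12}(-1,16,-30,16,-1)$ along each axis. For $d\le7$, no proper nonempty subsum of its nonzero coefficients vanishes, so $r=1$. By Theorem~\ref{thm:main}(b), the worst-case gain is of exact order $h^{1/2}$ for both regularizers in \eqref{eq:examples}. For the stencil $(1,-1,-1,1)$, we have $V_0=V$ and $r=2$, and the exact order for homogeneous regularizers is $h^{2/3}$.

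The proof also shows that $W$ is indefinite if each of its stencils has more than $\dim W$ negative entries. Every nontrivial combination of the two Sobel filters has at least three. Thus the lifting collapses even for scalar total variation if the gradient is discretized by these filters.

\para{Central differences}
For a stencil $b$, write $\hat b(\theta):=\sum_jb_je^{\langle j,\theta\rangle}$, $\theta\in\mathbb C^d$. The central Laplacian stencil $a^{(p)}$ of accuracy $2p$ is given by
\[
 \hat a^{(p)}(\theta)=\sum_{i=1}^d\psi(\theta_i),\qquad
 \psi(x)=P(2\cosh x-2),\qquad P(y)=\sum_{l=1}^pc_ly^l,
\]
where $c_1=1$ and $c_{l+1}=-\frac{l^2}{(2l+1)(2l+2)}c_l$. The standard stencil is $a^{(1)}$. The ratios $|c_{l+1}/c_l|$ increase from $1/12$ towards $1/4$. For $0<y\le4$, the terms of $P$ and of $P'$ alternate in sign and decrease in modulus. For $y\le0$, all terms of $P'$ are nonnegative. Consequently,
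\begin{equation}\label{eq:P}
 0<P(y)\le y\ \text{ and }\ P'(y)>0\ \text{ on }(0,4],\qquad
 P'\ge1\ \text{ on }(-\infty,0].
\end{equation}

\para{Effect on the projected solution}
In \cite{vl}, a lifted minimizer is projected by taking averages. The next example shows that the collapse also affects this output.

\begin{proposition}
Let $\Gamma$ be the ball of radius $2$ around a unit vector $e$, let $\rho(x,z)=(1+2\cos2\pi x_1)|z|^2$, and let $\eta$ be the squared Laplacian from \eqref{eq:examples} with $a=a^{(p)}$. For every $p$, the unique minimizer of $F$ is $u=0$. For $p=1$, the unique minimizer of $\FF$ is $\delta_0$. For each $p\ge2$ and all small $h$, every minimizer $\mu$ of $\FF$ satisfies $\FF(\mu)<-0.6$ and $h^d\sum_x|\bar\mu_x|>0.01$.
\end{proposition}

\begin{proof}
Let $p=1$ and denote the discrete Laplacian by $\Delta_h$. We have $\sum_ja_j|t_j|^2\ge2\langle t_0,\sum_ja_jt_j\rangle$. Completing the square gives, for $w\ge0$,
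\[\textstyle
 \eta(t)\ge-wh^{-2}\sum_ja_j|t_j|^2-w^2|t_0|^2 .
\]
This corresponds to the concave test function $-w|z|^2$ in \cite{vl}. We use it with $w_x:=h^2(1-\cos2\pi x_1)/(2\sin^2\pi h)\in[0,1/4]$, for which $\Delta_hw=2\cos2\pi x_1$. Summing over $x$ yields $\FF(\mu)\ge\frac{15}{16}h^d\sum_x\int|z|^2d\mu_x$, which proves both claims for $p=1$. By \eqref{eq:P}, $|\hat a^{(p)}|\ge|\hat a^{(1)}|$ on $i\R^d$. By Parseval's identity, $F$ does not decrease if $a^{(1)}$ is replaced by $a^{(p)}$, and so $0$ remains its unique minimizer.

Let $\gamma_\pm$ be the positive and negative parts of $1+2\cos2\pi x_1$. The integral of $\gamma_-$ is $I=\sqrt3/\pi-1/3\approx0.218$, and that of $\gamma_+$ is $1+I$. Moreover,
\[
 \rho^{**}(x,z)=\gamma_+|z|^2-\gamma_-(3+2\langle e,z\rangle).
\]
Evaluate $\Fco$ at the constant $Ie/(1+I)$ and apply Proposition~\ref{prop:single}. For $p\ge2$ and a minimizer $\mu$, we get
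\[
 -3I-2h^d\sum_x|\bar\mu_x|-o(1)\le\Fco(\bar\mu)\le\FF(\mu)\le-3I-\frac{I^2}{1+I}+o(1).
\]
The remaining claims follow, since $3I>0.6$ and $I^2/(2+2I)>0.01$.
\qed
\end{proof}

\para{Convexifying blocks}
One may try to repair the lifting by convexifying several neighboring terms together. For $n\ge p$, let $S_n:=\{-n,\dots,n\}^d$, let $W_n$ be the span of all translates of $a^{(p)}$ supported in $S_n$, and let $V_n:=W_n^\perp$. Averaging a regularizer from \eqref{eq:examples} over these translates gives a $W_n$-regularizer, which we call its \emph{block version}. This leaves $F$ and $\Fco$ unchanged and can only increase $\FF$.

\begin{theorem}\label{thm:blocks}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] If $p$ is even, then $W_n$ is indefinite for every $n\ge p$. Hence $G_h(\rho,\eta)\le C_nh^{1/2}$ for all admissible $\rho$ and all $W_n$-regularizers $\eta$.
\item[(b)] If $p$ is odd, then $W_n$ contains a monotone stencil for all large $n$. For such $n$ and the block version of the absolute Laplacian, there is a fixed admissible $\rho$ with $\min\FF=\min F$ and $G_h\ge c_n>0$ for all small $h$.
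\end{enumerate}
\end{theorem}

\begin{proof}
All stencils in $W_n$ have order at least two, and monotone ones have order exactly two. The block version of the absolute Laplacian is at least $ch^{-2}\dist(\cdot,V_n^s)$. The statements on $G_h$ therefore follow from those on $W_n$ by Theorem~\ref{thm:main}, after scaling $\rho$ in (b). Write $a=a^{(p)}$.

(a) Let $b\in W_n$ satisfy $Q_b\ge0$ on $V_n$. We show that $b=0$. The symbol $\hat b$ vanishes on $Z:=\{\theta\in\mathbb C^d:\hat a(\theta)=0\}$. For $\theta\in Z$, the real and imaginary parts $v,v'$ of $(e^{\langle j,\theta\rangle})_j$ lie in $V_n$. If also $2\operatorname{Re}\theta\in Z$, then $Q_b(v)+Q_b(v')=\hat b(2\operatorname{Re}\theta)=0$. Thus $v$ and $v'$ are in the null space of the semidefinite form $Q_b$ on $V_n$. Pairing them with the other exponentials gives
\begin{equation}\label{eq:translate}
 \hat b=0\ \text{ on }\theta+Z\qquad\text{whenever }\theta\in Z\text{ and }2\operatorname{Re}\theta\in Z .
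\end{equation}

We construct a convergent sequence of distinct points $\theta$ of this kind. Grouping the terms of $P$ in pairs shows that $P(y)<0$ for $y>12$. By \eqref{eq:P}, $\psi$ therefore has a largest real zero $x_*>0$. It satisfies $\cosh x_*\le7$, and $\psi<0$ on $(x_*,\infty)$. Since $2\cosh(x_*/2)-2\in(0,2]$, we have $0<\psi(x_*/2)\le2$ and $\psi'(x_*/2)>0$.

The real function $\varphi\mapsto\psi(i\varphi)$ has negative derivative on $(0,\pi)$ and decreases from $0$ to $P(-4)\le-4$. Hence
\[
 \theta^*:=(x_*/2,\,i\varphi_*,\,0,\dots,0)\in Z\qquad\text{for some }\varphi_*\in(0,\pi).
\]
At $\theta^*$, the derivative of $\hat a$ with respect to $\operatorname{Im}\theta_1$ is imaginary, that with respect to $\operatorname{Im}\theta_2$ is real, and both are nonzero. By the implicit function theorem, there is a continuous map $\xi\mapsto\theta(\xi)\in Z$, defined for real $\xi$ near $\operatorname{Re}\theta^*$, with $\operatorname{Re}\theta(\xi)=\xi$.

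As $\psi$ is negative to the right of $x_*$ and positive just to the right of $0$, there are distinct real points $\xi^m\in Z$ converging to $(x_*,0,\dots,0)$. The points $\theta^m:=\theta(\xi^m/2)$ form the required sequence.

Suppose that $b\ne0$. As a Laurent polynomial in $e^{\theta_1},\dots,e^{\theta_d}$, the symbol $\hat b$ has finitely many irreducible factors. By \eqref{eq:translate} and the Nullstellensatz, each $\theta^m+Z$ is the zero set of a product of some of them. So infinitely many of these sets coincide, and $Z+\upsilon=Z$ for arbitrarily small $\upsilon\ne0$.

Near $0$, we have $\psi=\phi^2$ with $\phi$ holomorphic, $\phi(0)=0$ and $\phi'(0)=1$. For every $w\in\mathbb C^d$ with $\sum_iw_i^2=0$, the set $Z$ thus contains the curve $\tau\mapsto(\phi^{-1}(\tau w_i))_i$, which has tangent $w$ at $0$. Since $d\ge2$, these vectors $w$ span $\mathbb C^d$. Hence $Z+\upsilon=Z$ implies $\nabla\hat a(\upsilon)=0$. This contradicts $\nabla\hat a(\upsilon)=2\upsilon+O(|\upsilon|^3)$.

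(b) We first prove a doubling inequality for nonnegative elements of $V_n$. It uses a binomial multiplier, in the spirit of P\'olya \cite{polya}. In this part, constants depend only on $p$ and $d$.

For $y>0$, the sequence $|c_l|y^l$ is log-convex and hence convex. Bounding each negative term of $P$ by the mean of its neighbors gives $P(y)\ge(y+c_py^p)/2$, where $c_p>0$. Thus $\psi(x)\ge x^2/2$ on $\R$, and $\psi(x)\ge ce^{px}$ for $x\ge1$.

Let $\alpha$ be the one-dimensional stencil with symbol $\psi$, and let $g(j):=\binom{2N}{N+j}/\binom{2N}{N}$. We claim that, for large $N$,
\begin{equation}\label{eq:binom}
 (\alpha*g)(j)\ge N^{-1}\big(c\,j^2/N-C\big)\,g(j)\qquad\text{for all }j\in\Z .
\end{equation}
By symmetry, let $j\ge0$. For $j<N-2p$, put $x:=\log\frac{N+j}{N-j}\ge2j/N$. Then $g(j-k)=g(j)e^{kx}(1+O(\frac1{N-j}))$ for $|k|\le p$, so
\[
 (\alpha*g)(j)=g(j)\Big(\psi(x)+O\Big(\frac{e^{px}}{N-j}\Big)\Big).
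\]
For $j\le N/2$, we have $e^x\le3$, and \eqref{eq:binom} follows. For $N/2<j\le N-L$ with a large constant $L$, we have $x>1$, and the right-hand side is at least $cg(j)$. For $N-L<j\le N+p$, we have $g(j-k)\le Cg(j-p)/N$ for all $k<p$. The term $c_pg(j-p)$ then dominates, and again $(\alpha*g)(j)\ge cg(j)$. For $j>N+p$, both sides of \eqref{eq:binom} vanish.

Let $B(j):=\prod_ig(j_i)$ on $\Z^d$. By \eqref{eq:binom}, $a*B\ge N^{-1}(c|j|^2/N-Cd)B$. If $t\in V_n$ is nonnegative and $N\le n-p$, then $\sum_j(a*B)_jt_j=0$, and so
\[\textstyle
 \sum_j\big(c|j|^2/N-Cd\big)B(j)\,t_j\le0 .
\]
Choose $C_0$ with $cC_0^2=Cd+1$. We have $B\le1$. By Stirling's formula, $B$ is bounded below by a positive constant on $\{|j|\le2C_0\sqrt N\}$. Therefore, for a large constant $N_0$,
\begin{equation}\label{eq:doubling}
 \sum_{|j|\le2C_0\sqrt N}t_j\le C\sum_{|j|\le C_0\sqrt N}t_j,
 \qquad N_0\le N\le n-p .
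\end{equation}

The spaces $W_n$ are nested, so it suffices to rule out that none of them contains a monotone stencil. In that case, Lemma~\ref{lem:alg}(i) gives $t^n\in V_n$ with $t^n_0=0$ and all other entries positive. Normalize $t^n$ to have sum $1$ on $\{|j|\le C_0\sqrt{N_0}\}$. By \eqref{eq:doubling} with $N=4^iN_0$, a subsequence converges pointwise to a function $t\ge0$ on $\Z^d$ of polynomial growth, with $a*t=0$, $t_0=0$ and $t\ne0$.

The Fourier series of $t$ is a distribution on the torus supported where $\hat a(i\varphi)=0$. By \eqref{eq:P}, this only happens at $\varphi=0$. Hence $t$ is a polynomial. Its leading homogeneous part is nonnegative. It is also harmonic, because $a*t-\Delta t$ only involves derivatives of order at least four. By the mean value property, $t$ is constant, which contradicts $t_0=0$ and $t\ne0$.
\qed
\end{proof}

\section{Conclusion}

The sign pattern of the stencil in \cite{vl} is necessary for a useful stencil-wise lifting. On periodic grids with Lipschitz data, every single stencil without this pattern leads back to the convexified data term as the grid is refined. For the Laplacian, this limits the accuracy to second order. For central differences in dimension at least two, blocks of fixed size avoid the collapse exactly when the order of accuracy is not divisible by four.

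Two questions remain open. For regularizers that are not homogeneous, our upper and lower bounds match only when $r=1$ and all stencils have order at least two. Also, the compactness argument in Theorem~\ref{thm:blocks}(b) gives no bound on the required block size.

\begin{thebibliography}{99}

\bibitem{bau} Bauermeister, H., Laude, E., M\"ollenhoff, T., Moeller, M., Cremers, D.: Lifting the convex conjugate in Lagrangian relaxations: a tractable approach for continuous Markov random fields. arXiv:2107.06028 (2021)

\bibitem{bsl} Bostelmann, J., Saier, S., Lellmann, J.: Young measures for sublabel-accurate lifting methods beyond TV regularization. arXiv:2612.34592 (2026)

\bibitem{god} Godunov, S.K.: A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics. Mat. Sb. \textbf{47}, 271--306 (1959)

\bibitem{hyers} Hyers, D.H.: On the stability of the linear functional equation. Proc. Natl. Acad. Sci. USA \textbf{27}, 222--224 (1941)

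\bibitem{ktz} Kolmogorov, V., Thapper, J., \v Zivn\'y, S.: The power of linear programming for general-valued CSPs. SIAM J. Comput. \textbf{44}, 1--36 (2015)

\bibitem{laude} Laude, E., M\"ollenhoff, T., Moeller, M., Lellmann, J., Cremers, D.: Sublabel-accurate convex relaxation of vectorial multilabel energies. In: ECCV (2016)

\bibitem{lav} Lavenant, H.: Lifting functionals defined on maps to measure-valued maps via optimal transport. arXiv:2309.02260 (2023)

\bibitem{ll} Loewenhauser, B., Lellmann, J.: Functional lifting for variational problems with higher-order regularization. In: Imaging, Vision and Learning Based on Optimization and PDEs. Springer (2018)

\bibitem{pock} Pock, T., Cremers, D., Bischof, H., Chambolle, A.: Global solutions of variational models with convex regularization. SIAM J. Imaging Sci. \textbf{3}, 1122--1145 (2010)

\bibitem{polya} P\'olya, G.: \"Uber positive Darstellung von Polynomen. Vierteljschr. Naturforsch. Ges. Z\"urich \textbf{73}, 141--145 (1928)

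\bibitem{scpw} Saunderson, J., Chandrasekaran, V., Parrilo, P.A., Willsky, A.S.: Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. SIAM J. Matrix Anal. Appl. \textbf{33}, 1395--1416 (2012)

\bibitem{vhbl} Vogt, T., Haase, R., Bednarski, D., Lellmann, J.: On the connection between dynamical optimal transport and functional lifting. arXiv:2007.02587 (2020)

\bibitem{vl} Vogt, T., Lellmann, J.: Functional liftings of vectorial variational problems with Laplacian regularization. In: SSVM (2019). arXiv:1904.00898

\bibitem{ww} Wang, B., Wang, R.: Joint mixability. Math. Oper. Res. \textbf{41}, 808--826 (2016)

\end{thebibliography}

\end{document}
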